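# How many steps replace strong monotonicity in the relaxed hybrid steepest-descent method?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the extra steps of Lin's $m$-step relaxed hybrid steepest-descent method can take the place of strong monotonicity. The operator is monotone and Lipschitzian, and the constraint set is the fixed point set of an asymptotically shrinking $\theta$-averaged mapping. The relaxation weights are constant, and all levels use the step size $(n+1)^{-p}$ with $0<p<1/2$. We look for weights such that, in every such problem, all weak cluster points of the iterates solve the variational inequality. For general Hilbert spaces, such weights exist if and only if $\theta<(m-1)/(2m-1)$. For finite-dimensional spaces, they exist if and only if $\theta\le 1/2$ and $m\ge2$. In this setting, firmly nonexpansive mappings therefore need two steps in finite dimension, while no number of steps is enough in $\ell^2$.

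## 1. Introduction

Throughout, $H$ is a real Hilbert space, $T:H\to H$ is nonexpansive with $C=\operatorname{Fix}(T)\neq\emptyset$, and $F:H\to H$ is monotone and $\kappa$-Lipschitzian. We seek $u^*\in C$ satisfying

$$
\mathrm{VI}(F,C)\qquad \langle F(u^*),v-u^*\rangle\ge0,\quad\forall v\in C. \tag{1.1}
$$

Yamada's hybrid steepest-descent method [1] avoids the projection onto $C$ by iterating the mappings

$$
G_\lambda x=Tx-\lambda F(Tx)
$$

with $\lambda\to0$. Extending a two-step scheme of Zeng and Yao, Lin [2] nested $m$ such steps and proved norm convergence for strongly monotone $F$. For such $F$ one step is already enough, and under the conditions of [2] the additional steps fade out as the iteration proceeds. This raises a question: can the additional steps make strong monotonicity unnecessary, and if so, how many are needed? We study Lin's scheme with constant weights and a step size common to all levels.

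**Algorithm 1.1.** Fix $\alpha_1,\dots,\alpha_m\in[0,1)$, step sizes $\lambda_n>0$, and $u_0\in H$. Given $u_n$, set

$$
y_n^m=u_n,\qquad y_n^{k-1}=\alpha_ku_n+(1-\alpha_k)G_{\lambda_n}y_n^k\quad(k=m,\dots,1),\qquad u_{n+1}=y_n^0. \tag{1.2}
$$

Put $q_0=1$ and $q_k=\prod_{j\le k}(1-\alpha_j)$. Let $K$ be a random variable in $\{0,\dots,m\}$ with $\mathbb P(K\ge k)=q_k$, and define

$$
\Phi(z)=\mathbb E z^K,\qquad \sigma=\mathbb EK=\sum_{k=1}^mq_k,\qquad D=\frac{\operatorname{Var}K}{\mathbb EK}. \tag{1.3}
$$

For linear data, (1.2) reads $u_{n+1}=\Phi(G_{\lambda_n})u_n$.

For $\theta\in(0,1)$, the mapping $T$ is *$\theta$-averaged* if $T=(1-\theta)I+\theta S$ with $S$ nonexpansive. The case $\theta=1/2$ is that of firmly nonexpansive mappings. Following [3], $T$ is *asymptotically shrinking* if $\limsup_{\|x\|\to\infty}\|Tx\|/\|x\|<1$.

Fix $p\in(0,1/2)$ and let $\lambda_n=(n+1)^{-p}$. We call the weights *$\theta$-reliable on $H$* if all weak cluster points of $\{u_n\}$ solve (1.1), for every asymptotically shrinking $\theta$-averaged $T$, every monotone Lipschitzian $F$, and every $u_0$. We prove the following.

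| Spaces | Reliable on all of them if | Not reliable on one of them if | Reliable weights exist exactly when |
|---|---|---|---|
| Hilbert | $(1-2\theta)D>1-\theta$ | $(1-2\theta)D<1-\theta$ | $\theta<\frac{m-1}{2m-1}$ |
| Finite-dimensional | $\theta\le\frac12$ and $D>1$ | $\theta>\frac12$ or $D<1$ | $\theta\le\frac12$ and $m\ge2$ |

Strong monotonicity has been weakened before. Ogura and Yamada [4] treated paramonotone $F$ in finite dimension with $C$ bounded, which excludes rotations. Iemoto, Hishinuma and Iiduka [5] treated monotone $F$ under additional assumptions on the generated sequence.

For more general hierarchical problems, Boţ, Chenchene, Csetnek and Hulett [6] recently obtained a regularized residual of order $O(\lambda_n)$ and weak convergence of weighted averages, under a Fitzpatrick-gap summability condition. Their paper also surveys earlier results on averages. Our convergence theorem needs no such condition and gives the residual $o(\lambda_n)$. This is what makes the cluster points of the iterates themselves solutions.

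When $\alpha_2=\dots=\alpha_m=0$, scheme (1.2) has the form of the Lookahead method [7, 8]. Its convergence for unconstrained problems with constant step size was studied by Pethick, Xie and Cevher [9] for $m=2$, and by Sanyal et al. [10] for general $m$. The condition on the weight in [10] is, in our notation, $D>1$. Our main finding is that a fixed point constraint raises this threshold to $(1-\theta)/(1-2\theta)$ for $\theta<1/2$, and does so only in infinite dimension.

## 2. Preliminaries

Write $A=I-T$ and $\rho=(1-\theta)/\theta$. The mapping $T$ is $\theta$-averaged if and only if

$$
2\theta\langle Ax-Ay,x-y\rangle\ge\|Ax-Ay\|^2,\quad\forall x,y\in H, \tag{2.1}
$$

or, equivalently,

$$
2\langle Ax-Ay,Tx-Ty\rangle\ge(\rho-1)\|Ax-Ay\|^2,\quad\forall x,y\in H. \tag{2.2}
$$

It is *boundedly regular* if $\operatorname{dist}(x_n,C)\to0$ for every bounded sequence with $Ax_n\to0$. This is automatic in finite dimension.

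**Lemma 2.1** (see [11]).

(i) *If $x_n\rightharpoonup x$ and $Ax_n\to0$, then $x\in C$.*

(ii) *A point $u\in C$ solves (1.1) if and only if $\langle Fv,u-v\rangle\le0$ for all $v\in C$.*

(iii) *The composition of a $\theta_1$-averaged and a $\theta_2$-averaged mapping is $(\theta_1+\theta_2)$-averaged if $\theta_1+\theta_2<1$.*

**Lemma 2.2.** *If $T$ is asymptotically shrinking and $\lambda_n\to0$, then $\{u_n\}$ is bounded.*

*Proof.* We have $\|Tx\|\le a\|x\|+b$ for some $a<1$ and $b\ge0$. Monotonicity of $F$ gives $\|G_\lambda x\|\le(1+\kappa^2\lambda^2)^{1/2}\|Tx\|+\lambda\|F0\|$. Hence every sufficiently large ball about $0$ is invariant under $G_\lambda$ for all small $\lambda$. ∎

**Lemma 2.3.** *Run one cycle of (1.2) from $x$ with step $\lambda$, and put $g^k=y^k-G_\lambda y^k$. Then*

$$
q_k(x-y^k)=\sum_{j>k}q_jg^j,\qquad 0\le k\le m. \tag{2.3}
$$

*Suppose $\theta\le1/2$ and $\lambda\le1$, and let $\Delta$ denote differences between two cycles with the same $\lambda$. Then, with $M=M(m,\kappa)$,*

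$$
\|\Delta y^0\|^2+\frac12\sum_{k=1}^mq_k\|\Delta g^k\|^2\le(1+M\lambda^2)\|\Delta x\|^2. \tag{2.4}
$$

*Proof.* The identity $q_{k-1}(x-y^{k-1})=q_k(x-y^k)+q_kg^k$ gives (2.3). Since $F$ is monotone and $T$ is firmly nonexpansive,

$$
\|\Delta G_\lambda y^k\|^2\le(1+\kappa^2\lambda^2)\|\Delta y^k\|^2-\|\Delta Ay^k\|^2\le(1+2\kappa^2\lambda^2)\|\Delta y^k\|^2-\tfrac12\|\Delta g^k\|^2 .
$$

In particular, $\|\Delta y^k\|\le M\|\Delta x\|$. By convexity of the squared norm,

$$
q_{k-1}\big(\|\Delta y^{k-1}\|^2-\|\Delta x\|^2\big)\le q_k\big(\|\Delta y^k\|^2-\|\Delta x\|^2+M\lambda^2\|\Delta x\|^2-\tfrac12\|\Delta g^k\|^2\big).
$$

Summing over $k$ gives (2.4). ∎

The next two lemmas are needed only for the counterexamples.

**Lemma 2.4.** *If $\mu\in\mathbb C$ satisfies $\mu-1=O(\lambda)$ and $|\mu|^2-1=O(\lambda^2)$ as $\lambda\to0$, then*

$$
|\Phi(\mu)|^2=1+\sigma\big(|\mu|^2-1-D|\mu-1|^2\big)+O(\lambda^4).
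$$

*Proof.* Write $\mu=e^{x+\mathrm iy}$ with $x=O(\lambda^2)$ and $y=O(\lambda)$, and let $K'$ be an independent copy of $K$. Then

$$
|\Phi(\mu)|^2=\mathbb E\big[e^{(K+K')x}\cos((K-K')y)\big]=1+2\sigma x-\sigma Dy^2+O(\lambda^4).
$$

Finally, $|\mu|^2-1=2x+O(\lambda^4)$ and $|\mu-1|^2=y^2+O(\lambda^4)$. ∎

**Lemma 2.5.** *Let $(\xi',\zeta')=(I+E)(a\xi,B\zeta)$ in $\mathbb C\times\mathbb C^d$, where $\|B\|+6\|E\|\le|a|\le2$. If $\|\zeta\|\le|\xi|$, then $\|\zeta'\|\le|\xi'|$ and $|\xi'|\ge(|a|-3\|E\|)|\xi|$.*

*Proof.* We have $\|(a\xi,B\zeta)\|\le3|\xi|$. Therefore $|\xi'|\ge(|a|-3\|E\|)|\xi|$ and $\|\zeta'\|\le(\|B\|+3\|E\|)|\xi|$. ∎

## 3. Convergence theorem

**Theorem 3.1.** *Let $T$ be $\theta$-averaged with $C\ne\emptyset$, and let $F$ be monotone and Lipschitzian on $H$. Suppose that in Algorithm 1.1*

(i) *$\lambda_n\to0$ and $\lambda_{n+1}-\lambda_n=o(\lambda_n^3)$;*

(ii) *$\{u_n\}$ is bounded;*

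(iii) *either* (a) *$(1-2\theta)D>1-\theta$, or* (b) *$\theta\le1/2$, $D>1$, and $T$ is boundedly regular.*

*Then*

$$
\|u_n-Tu_n+\lambda_nF(Tu_n)\|=o(\lambda_n), \tag{3.1}
$$

*and every weak cluster point of $\{u_n\}$ solves $\mathrm{VI}(F,C)$. In particular, if the solution is unique, then $\{u_n\}$ converges weakly to it.*

Condition (i) holds for $\lambda_n=(n+1)^{-p}$ with $0<p<1/2$, and Lemma 2.2 supplies (ii) for asymptotically shrinking $T$. The proof compares the sequence with its own time shifts, a device familiar from nonlinear ergodic theory.

*Proof.* In both cases $\theta\le1/2$. All $y_n^k$ and $F(Ty_n^k)$ are bounded. For $1\le k\le m$ put

$$
g_n^k=Ay_n^k+\lambda_nF(Ty_n^k),\qquad w_n=\frac1\sigma\sum_{k=1}^mq_kg_n^k,
$$

so that $u_{n+1}=u_n-\sigma w_n$ by (2.3). Also put

$$
r_n=\|w_n\|,\qquad \delta_n=\max_k\|g_n^k-w_n\|,\qquad b_n=\max_k\|g_{n+1}^k-g_n^k\|.
$$

For a large index $N$ and a fixed integer $L\ge1$, write

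$$
\lambda=\lambda_N,\qquad \ell=\lceil\lambda^{-2}\rceil,\qquad I_L=[N-L\ell,\,N+L\ell]\cap\mathbb Z.
$$

By (i), $\lambda_{n+1}^{-2}-\lambda_n^{-2}\to0$. Hence $\ell=o(N)$, and $\lambda_n/\lambda\to1$ uniformly on $I_L$.

In estimates on $I_L$, the symbols $O$ and $o$ refer to $N\to\infty$, with $L$ and the parameter $\varepsilon$ below fixed. They are uniform in all running indices. The positive constants $M$ and $c$ may change from line to line, but never depend on $N$, $L$ or $\varepsilon$.

**Step 1.** *The numbers $r_n$ can grow only slowly.*

Apply (2.4) to the points $u_n,u_{n+1}$ with step $\lambda_n$. Replacing $\lambda_n$ by $\lambda_{n+1}$ in the second cycle changes each $g^k$ by $o(\lambda_n^3)$. Thus

$$
(r_{n+1}^2+cb_n^2)^{1/2}\le(1+M\lambda_n^2)r_n+o(\lambda_n^3). \tag{3.2}
$$

Iterating this inequality gives

$$
r_{n'}\le Mr_n+o(\lambda),\qquad n\in I_L,\quad n\le n'\le n+\ell. \tag{3.3}
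$$

**Step 2.** *For large $n$,*

$$
\delta_n^2\le M\max_{j,k}\langle g_n^k-g_n^j,w_n\rangle+M\lambda_nr_n^2,\qquad\text{and hence}\qquad\delta_n\le Mr_n. \tag{3.4}
$$

Let $y=y_n^j$, $y'=y_{n'}^k$, $g=g_n^j$ and $g'=g_{n'}^k$. The vector $g-g'$ differs from $Ay-Ay'$ by at most $\kappa\lambda_n\|y-y'\|+M|\lambda_n-\lambda_{n'}|$. Since $A$ is firmly nonexpansive,

$$
\langle g-g',y-y'\rangle\ge\|g-g'\|^2-M\big(\lambda_n\|y-y'\|^2+|\lambda_n-\lambda_{n'}|\big). \tag{3.5}
$$

Take $n'=n$, multiply by $q_jq_k$, and sum over $j,k$. With $f^k=g_n^k-w_n$ we have $\sum_k q_kf^k=0$, and so

$$
\sum_kq_k\langle f^k,y_n^k-u_n\rangle\ge\sum_kq_k\|f^k\|^2-M\lambda_n(r_n+\delta_n)^2.
$$

Substituting (2.3), we obtain

$$
\sum_kq_k\|f^k\|^2+\sum_{j>k}q_j\langle f^j,f^k\rangle\le M\max_k|\langle f^k,w_n\rangle|+M\lambda_n(r_n+\delta_n)^2 .
$$

The left side equals $\frac12\sum_kq_k\|f^k\|^2+\frac12\mathbb E\|\sum_{k\le K}f^k\|^2$, which is at least $\frac12q_m\delta_n^2$. This proves (3.4).

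**Step 3.** *We have $r_n=O(\lambda_n)$.*

For $n\in I_L$ and $1\le h\le J:=\lfloor L/\lambda\rfloor$, put $d_n(h)=\|u_{n+h}-u_n\|^2$. Note that $\lambda_{n+h}-\lambda_n=o(\lambda^2)$. Thus (2.4) and Jensen's inequality give

$$
d_{n+1}(h)\le d_n(h)-\frac\sigma2\|w_{n+h}-w_n\|^2+M\lambda^2. \tag{3.6}
$$

Since $\{u_n\}$ is bounded, we also have

$$
\frac1J\sum_{h=1}^J\|w_{n+h}-w_n\|^2\ge\Big\|w_n-\frac{u_{n+1}-u_{n+J+1}}{\sigma J}\Big\|^2\ge\frac{r_n^2}2-\frac{M\lambda^2}{L^2}. \tag{3.7}
$$

Take $L=1$, average (3.6) over $h$, and sum over $N-\ell\le n<N$. This gives $\sum r_n^2\le M$ over that range, so $r_n\le M\lambda$ for one such $n$. By (3.3), $r_N\le M\lambda_N$.

Together with (3.4) and (2.3), this shows that

$$
g_n^k,\quad Ay_n^k,\quad y_n^k-u_n,\quad Ty_n^k-u_n\quad\text{have norm at most }M\lambda_n. \tag{3.8}
$$

**Step 4.** *The mean of $\delta_n$ is $o(\lambda)$.*

Let $\operatorname{Av}$ denote the mean over $n$ in any subinterval of $I_L$ of length at least $\ell$. Squaring and summing (3.2), and using Step 3, we get $\operatorname{Av}b_n^2\le M\lambda^4$. Define

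$$
R_n(i)=u_{n+i}-u_n+i\sigma w_n .
$$

The bound on $b_n$ also applies to shifted intervals. Hence, for $|i|\le\ell$,

$$
\operatorname{Av}\max_k\|g_{n+i}^k-g_n^k\|\le M|i|\lambda^2,\qquad \operatorname{Av}\|R_n(i)\|\le Mi^2\lambda^2. \tag{3.9}
$$

Now let $i=\lceil\lambda^{-1/2}\rceil$, and apply (3.5) to $y=y_n^j$ and $y'=y_{n+i}^k$. Here $y-y'=i\sigma w_n-R_n(i)+O(\lambda)$ and $\|y-y'\|\le Mi\lambda$. Consequently,

$$
i\sigma\langle g_n^k-g_n^j,w_n\rangle\le M\big(i^2\lambda^3+i\lambda\|g_{n+i}^k-g_n^k\|+\lambda\|R_n(i)\|+\lambda^2\big).
$$

By (3.4) and (3.9),

$$
\operatorname{Av}\delta_n^2\le M(i\lambda^3+\lambda^2/i)\le M\lambda^{5/2}. \tag{3.10}
$$

**Step 5.** Call a nonnegative quantity $E_n(h)$ *negligible* if $\max_{h\le J}\sum_{n\in I_L}E_n(h)\to0$ for each fixed $L$. *We claim that, with a negligible $E_n(h)$,*

$$
d_{n+1}(h)\le d_n(h)-c\|w_{n+h}-w_n\|^2+E_n(h). \tag{3.11}
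$$

Put

$$
e^k=g_{n+h}^k-g_n^k,\quad e=w_{n+h}-w_n,\quad a^k=Ay_{n+h}^k-Ay_n^k,\quad Z^k=Ty_{n+h}^k-Ty_n^k .
$$

Then

$$
d_{n+1}(h)-d_n(h)=\sigma^2\|e\|^2-2\sum_kq_k\langle e^k,u_{n+h}-u_n\rangle .
$$

By (2.3), $u_{n+h}-u_n=Z^k+a^k+q_k^{-1}\sum_{j>k}q_je^j$. Monotonicity of $F$ gives $\langle e^k,Z^k\rangle\ge\langle a^k,Z^k\rangle-o(\lambda^2)$. Hence

$$
d_{n+1}(h)-d_n(h)\le\sigma^2\|e\|^2-2\sum_{j>k}q_j\langle e^j,e^k\rangle-2\sum_kq_k\big(\langle e^k,a^k\rangle+\langle a^k,Z^k\rangle\big)+o(\lambda^2).
$$

Replacing every $e^k$ by $e$ costs at most $M\lambda(\delta_n+\delta_{n+h})$ by (3.8), and this is negligible by (3.10). Moreover,

$$
2\sum_{j>k}q_j-\sigma^2=\mathbb EK(K-1)-\sigma^2=\sigma(D-1).
$$

We arrive at

$$
d_{n+1}(h)-d_n(h)\le-\sum_kq_k\Big[(D-1)\|e\|^2+2\langle e,a^k\rangle+2\langle a^k,Z^k\rangle\Big]+E_n(h). \tag{3.12}
$$

*Case* (a). Here $\rho>1$. By (2.2), the bracket is at least

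$$
(D-1)\|e\|^2+2\langle e,a^k\rangle+(\rho-1)\|a^k\|^2\ge\Big(D-\frac{\rho}{\rho-1}\Big)\|e\|^2 .
$$

Since $\rho/(\rho-1)=(1-\theta)/(1-2\theta)<D$, we obtain (3.11).

*Case* (b). Since $\langle a^k,Z^k\rangle\ge0$ and $D>1$, it suffices to show that $|\langle e,a^k\rangle|$ is negligible. Fix $k$, and put

$$
v_n=Ay_n^k/\lambda,\qquad s_n=\langle a^k,Z^k\rangle/\lambda\ge0.
$$

The vectors $v_n$ are bounded on $I_{L+1}$. Summing (3.12) over $I_L$ shows that the mean of $s_n$ over $I_L$ is $O(\lambda)$.

By (2.2), $\langle v_n,z-Ty_n^k\rangle\le0$ for every $z\in C$. Bounded regularity and (3.8) give $\operatorname{dist}(u_t,C)\to0$. Therefore

$$
\langle v_n,u_t-u_n\rangle\le o(1),\qquad n,t\in I_{L+1}. \tag{3.13}
$$

On the other hand,

$$
\langle v_n,u_n-u_{n+h}\rangle+\langle v_{n+h},u_{n+h}-u_n\rangle=s_n+O(\lambda).
$$

Both terms on the left are at least $-o(1)$ by (3.13), so both are at most $s_n+o(1)$. Using (3.13) again, we get

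$$
\langle v_{n'},u_t-u_{n''}\rangle\le s_n+o(1),\qquad n',n''\in\{n,n+h\},\quad t\in I_{L+1}.
$$

Fix $\varepsilon\in(0,1)$, and take $t=n''\pm i$ with $i=\lfloor\varepsilon/\lambda\rfloor$. Then

$$
i\sigma|\langle v_{n'},w_{n''}\rangle|\le s_n+o(1)+M\|R_{n''}(i)\|+M\|R_{n''}(-i)\|.
$$

By (3.9), the mean of $|\langle v_{n'},w_{n''}\rangle|$ over $I_L$ is at most $(M\varepsilon+o(1))\lambda$. As $\varepsilon$ is arbitrary, this mean is $o(\lambda)$. Thus

$$
|\langle e,a^k\rangle|=\lambda|\langle w_{n+h}-w_n,v_{n+h}-v_n\rangle|
$$

is negligible, and (3.11) follows.

**Step 6.** *We have $r_n=o(\lambda_n)$.*

Let $L\ge2$. Average (3.11) over $h$, use (3.7), and sum over $I_L$. For large $N$ this gives $\sum_{n\in I_L}r_n^2\le M$, with $M$ independent of $L$. Hence there is $n_0\in[N-L\ell,N-\ell]$ with $r_{n_0}\le M\lambda L^{-1/2}$.

Fix $\varepsilon\in(0,1)$ and let $h=\lfloor\varepsilon/\lambda\rfloor$. By (3.3),

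$$
d_{n_0}(h)^{1/2}\le M\varepsilon L^{-1/2}+o(1).
$$

By (3.11), the same bound holds for $d_n(h)^{1/2}$ whenever $N-\ell\le n\le N$. By (3.9), one such $n$ satisfies $\|R_n(h)\|\le M\varepsilon^2$. For this $n$,

$$
h\sigma r_n\le d_n(h)^{1/2}+\|R_n(h)\|\le M\varepsilon(L^{-1/2}+\varepsilon)+o(1).
$$

Applying (3.3) once more, we find

$$
\limsup_{N\to\infty}r_N/\lambda_N\le M(L^{-1/2}+\varepsilon).
$$

Let $L\to\infty$ and $\varepsilon\to0$.

**Step 7.** *Weak cluster points are solutions.*

Steps 2 and 6 give $g_n^m=o(\lambda_n)$, which is (3.1). In particular $Au_n\to0$. For $v\in C$, monotonicity of $F$ and (2.2) yield

$$
\langle Fv,Tu_n-v\rangle\le\langle F(Tu_n),Tu_n-v\rangle=\frac{\langle g_n^m-Au_n,Tu_n-v\rangle}{\lambda_n}\le\frac{\|g_n^m\|}{\lambda_n}\|Tu_n-v\|\longrightarrow0 .
$$

Parts (i) and (ii) of Lemma 2.1 complete the proof. ∎

**Remark 3.2.** Damping the mapping reduces the number of steps needed. If $S$ is any asymptotically shrinking nonexpansive mapping, then $T=\frac34I+\frac14S$ is asymptotically shrinking and has the same fixed points. Case (a) applies to $T$ with $m=2$, $\alpha_1=4/5$ and $\alpha_2=0$, since then $D=8/5>3/2$.

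## 4. Nonconvergence theorems

In this section $\lambda_n=(n+1)^{-p}$, and complex spaces carry the real part of their inner product. For $\eta\in(0,1)$ let

$$
Q=(1-\eta)I+\eta P_U,
$$

where $P_U$ is the projection onto the closed unit ball $U$. This mapping is $\eta$-averaged and asymptotically shrinking. It multiplies each vector by a number in $[1-\eta,1]$, and that number is $1$ exactly on $U$.

**Theorem 4.1.** *Let $p>0$, and suppose that $D<1$, or $\theta>1/2$, or $p>1/2$. Then on $\mathbb R^4$ there are an asymptotically shrinking $\theta$-averaged $T$, a linear monotone $F$, and a point $u_0$ such that $\mathrm{VI}(F,C)$ has a unique solution and the bounded sequence $\{u_n\}$ does not converge to it.*

*Proof.* Take $\tau\in(1-2\theta,1)$ and $\eta=\theta-(1-\tau)/2$. On $\mathbb C^2$ define

$$
T=\operatorname{diag}(1,\tau)\,Q,\qquad F=\mathrm i\beta\Omega,\qquad\Omega=\begin{pmatrix}\omega&b\\b&0\end{pmatrix},
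$$

where $\beta,\omega>0$ and $b\in\mathbb R$. Then $T$ is $\theta$-averaged, $C=\{(z,0):|z|\le1\}$, and $0$ is the only solution.

For small $t$, the matrix $\Gamma(t)=(I-\mathrm it\Omega)\operatorname{diag}(1,\tau)$ is diagonalized by a smooth matrix $W(t)$ with $W(0)=I$. Its eigenvalue near $1$ is

$$
\mu(t)=1-\mathrm i\omega t-\frac{b^2\tau}{1-\tau}t^2+O(t^3).
$$

By Lemma 2.4,

$$
|\Phi(\mu(t))|^2=1+\sigma t^2\Big[(1-D)\omega^2-\frac{2b^2\tau}{1-\tau}\Big]+O(t^3).
$$

If $D<1$, take $b=0$. If $\theta>1/2$, take $\tau<0$, $b=1$ and $\omega$ small. In both cases the bracket is positive. If $p>1/2$, then $\sum\lambda_n^2<\infty$. So in all three cases, for small $\beta$,

$$
\sum_n\big(1-|\Phi(\mu(\beta\lambda_n))|\big)_+<\infty. \tag{4.1}
$$

We have $u_{n+1}=\Phi_n(\Gamma(\beta\lambda_n))u_n$, where each coefficient of the polynomial $\Phi_n$ lies between $(1-\eta)^m$ and $1$ times the corresponding coefficient of $\Phi$. Hence

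$$
\Phi_n(1)-|\Phi_n(\tau)|\ge(1-|\tau|)(1-\eta)^mq_1 .
$$

For small $\beta$, Lemma 2.5 therefore applies at every step to $(\xi_n,\zeta_n)=W(\beta\lambda_n)^{-1}u_n$, with $\|E_n\|\le M\beta|\lambda_{n+1}-\lambda_n|$. Starting from $(\xi_0,\zeta_0)=(1,0)$, we get $\xi_n\ne0$ for all $n$.

Suppose that $u_n\to0$. Then eventually $\Phi_n=\Phi$, and

$$
|\xi_{n+1}|\ge\big(|\Phi(\mu(\beta\lambda_n))|-3\|E_n\|\big)|\xi_n|.
$$

By (4.1) and $\sum\|E_n\|<\infty$, we have $\inf_n|\xi_n|>0$, a contradiction. ∎

The next theorem shows that the constant in case (a) of Theorem 3.1 cannot be lowered. We use infinitely many coordinates, each of which is unstable for a certain range of step sizes. Each in turn passes part of its amplitude to one fixed coordinate.

**Theorem 4.2.** *Let $0<p<1/2$ and $(1-2\theta)D<1-\theta$. Then on a separable Hilbert space there are an asymptotically shrinking $\theta$-averaged $T$, a continuous affine monotone $F$, and a point $u_0$ such that $\mathrm{VI}(F,C)$ has a unique solution and the bounded sequence $\{u_n\}$ does not converge weakly to it.*

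*Proof.* Choose $0<\theta_0<\theta_1<\min\{\theta,1/2\}$ with $(1-2\theta_0)D<1-\theta_0$. Put

$$
\nu=\frac{1-2\theta_0}{1-\theta_0},\qquad\rho_0=\frac{1-\theta_0}{\theta_0}=\frac1{1-\nu},\qquad\eta=\theta-\theta_1 .
$$

Since $D\nu<1$, we can fix $\chi\in(0,\pi/4)$ with $\cos^2\chi>D\nu$. Below, $\varepsilon_*>0$ is a sufficiently small number depending only on these constants.

**Step 1.** *A family of problems.*

Let $H=\mathbb R\times\ell^2$, where $\ell^2$ is complex with basis $e_0,e_1,\dots$. For $j\ge1$ we shall choose numbers

$$
0<\varepsilon_j\le2^{-j}\varepsilon_*,\qquad\tau_j=1-\theta_0+\theta_0e^{\mathrm i\varphi_j}\quad(0<\varphi_j<1),
$$

and functions $f_j:\mathbb R\to[0,2^{-j}]$ with $f_j(0)=0$ and Lipschitz constant at most $2^{-j}\varepsilon_*|1-\tau_j|$.

Let $T_0=\operatorname{diag}(1,\tau_1,\tau_2,\dots)$. Define a bounded self-adjoint operator $\Omega$ by

$$
\Omega e_0=\nu e_0+\sum_{j\ge1}\varepsilon_je_j,\qquad\Omega e_j=e_j+\varepsilon_je_0\quad(j\ge1).
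$$

Set $u_0=0$ and

$$
T(s,z)=\Big((1-\theta_0)s,\ T_0Qz+\sum_{j\ge1}f_j(s)e_j\Big),\qquad F(s,z)=(-\theta_0,\ \mathrm i\Omega z).
$$

Then $F$ is monotone, $T$ is asymptotically shrinking, and $C=\{(0,\zeta e_0):|\zeta|\le1\}$. The only solution of (1.1) is $0$.

By Lemma 2.1(iii), $T$ is $\theta$-averaged once we verify (2.1), with $\theta_1$, for the mapping obtained by omitting $Q$. Consider the left side of (2.1) minus its right side. The first coordinate contributes at least $\theta_0^2|\Delta s|^2$, and $e_0$ contributes zero. For $j\ge1$, put $a=1-\tau_j$, $\zeta=\Delta z_j$ and $\beta=\Delta f_j(s)$. Since $|a|^2=2\theta_0\operatorname{Re}a$ and $|a|\le1$, the contribution of $e_j$ is

$$
2\theta_1\operatorname{Re}\big((a\zeta-\beta)\bar\zeta\big)-|a\zeta-\beta|^2\ge\Big(\frac{\theta_1}{\theta_0}-1\Big)|a\zeta|^2-3|\beta||\zeta|-|\beta|^2\ge-M\frac{|\beta|^2}{|a|^2}.
$$

The total is at least $(\theta_0^2-M\varepsilon_*^2)|\Delta s|^2\ge0$.

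By the *$j$th problem* we mean the one with $\varepsilon_l=0$ and $f_l=0$ for $l>j$. Its orbit $(s_n,z_n)$ lies in $\mathbb R\times\operatorname{span}\{e_0,\dots,e_j\}$.

**Step 2.** *The first coordinate acts as a clock.*

On this coordinate, $G_{\lambda_n}$ is the map $s\mapsto\lambda_n+(1-\theta_0)(s-\lambda_n)$. Thus $s_{n+1}-\lambda_n=\Phi(1-\theta_0)(s_n-\lambda_n)$, where $0<\Phi(1-\theta_0)<1$. It follows that the first coordinates $s_n^k$ of the points $y_n^k$ satisfy

$$
|s_n^k-\lambda_n|\le M_0(n+1)^{-p-1}
$$

for some $M_0>0$, independently of all later choices. Define the *pulse*

$$
f^N(s)=\lambda_N^2\max\{0,\ 2M_0N^{-p-1}-|s-\lambda_N|\}.
$$

If $N$ is large and $f^N(s_n^k)>0$, then $n$ is large and comparable with $N$, and so $|\lambda_n-\lambda_N|=O(N^{-p-1})$. Hence there is an integer $m_0$ such that, for all large $N$,

$$
f^N(s_n^k)=0\quad\text{if }|n-N|>m_0,\qquad\qquad f^N(s_N^k)\ge N^{-3}. \tag{4.2}
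$$

In Steps 3–5 we work with the $j$th problem. We regard $\varepsilon_1,\dots,\varepsilon_j$ and $(\tau_l,f_l)_{l<j}$ as given, each $f_l$ being zero or a pulse. Constants may depend on these data, but not on $N$. Put

$$
\lambda=\lambda_N,\qquad\psi=1-\nu-\varepsilon_j(\cot\chi-\tan\chi)>0,\qquad\varphi_j=\psi\lambda/\theta_0 .
$$

Then $\tau_j=1+\mathrm i\psi\lambda+O(\lambda^2)$. For large $N$, both $f_j=0$ and $f_j=f^N$ meet the requirements of Step 1.

**Step 3.** *An unstable eigenvalue.*

On $\mathbb C^{j+1}$ consider $\Gamma(\lambda,t)=(I-\mathrm it\lambda\Omega)T_0$, where $\tau_j$ depends on $\lambda$ as above. At $\lambda=0$ this matrix is the identity on $V=\operatorname{span}\{e_0,e_j\}$ and a strict contraction on $V^\perp$.

Near $(\lambda,t)=(0,1)$, the Riesz projections split it analytically into two blocks (see [12, Chapter II]). The block corresponding to $V$ has the form $I-\mathrm i\lambda\Lambda(\lambda,t)$, where $\Lambda(\lambda,t)$ is analytic and

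$$
\Lambda:=\Lambda(0,1)=\begin{pmatrix}\nu&\varepsilon_j\\\varepsilon_j&1-\psi\end{pmatrix}.
$$

The eigenvalues and eigenvectors of $\Lambda$ are

$$
\begin{aligned}
\nu_+&=\nu+\varepsilon_j\cot\chi,& v_+&=\sin\chi\,e_0+\cos\chi\,e_j,\\
\nu_-&=\nu-\varepsilon_j\tan\chi,& v_-&=\cos\chi\,e_0-\sin\chi\,e_j .
\end{aligned}
$$

Since $\nu_+\ne\nu_-$, there is an analytic matrix $W(\lambda,t)$ near $(0,1)$ with

$$
W^{-1}\Gamma W=\operatorname{diag}(\mu_+,\mu_-,B).
$$

Here $\|B\|$ stays below a constant less than $1$, the columns of $W(0,1)$ are $v_+,v_-,e_1,\dots,e_{j-1}$, and $(1-\mu_\pm)/\lambda\to\mathrm i\nu_\pm$ as $(\lambda,t)\to(0,1)$.

A unit eigenvector $v$ of $\Gamma$ with eigenvalue $\mu$ satisfies

$$
|\mu|^2=1-\rho_0\|(I-T_0)v\|^2+t^2\lambda^2\|\Omega T_0v\|^2,\qquad(I-T_0)v=(1-\mu)v-\mathrm it\lambda\Omega T_0v .
$$

By Lemma 2.4, $(|\Phi(\mu_\pm)|^2-1)/(\sigma\lambda^2)$ therefore tends to

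$$
\gamma_\pm=\|\Omega v_\pm\|^2-\rho_0\|(\nu_\pm-\Omega)v_\pm\|^2-D\nu_\pm^2 .
$$

Uniformly in $j$,

$$
\begin{aligned}
\gamma_+&=\nu(\cos^2\chi+\nu\sin^2\chi-D\nu)+O(\varepsilon_*),\\
\gamma_-&=\nu(\sin^2\chi+\nu\cos^2\chi-D\nu)+O(\varepsilon_*).
\end{aligned}
$$

Our choice of $\chi$ gives $\gamma_+>\max\{0,\gamma_-\}$ when $\varepsilon_*$ is small. So, near $(0,1)$,

$$
|\Phi(\mu_+)|\ge\max\{1,\ |\Phi(\mu_-)|,\ \|\Phi(B)\|\}+c\lambda^2. \tag{4.3}
$$

**Step 4.** Let $N'=\lceil\lambda^{-2}\log^2N\rceil$, which is $o(N)$ because $p<1/2$. *For large $N$, one of the choices $f_j\in\{0,f^N\}$ gives $\|z_{n_*}\|>1/2$ for some $n_*\in[N-m_0,N+N']$.*

Suppose not. Then on this interval $Q$ acts as the identity at all intermediate points of both orbits. Put $t_n=\lambda_n/\lambda$ and $\Gamma_n=\Gamma(\lambda,t_n)$. The difference $\Delta_n$ of the two orbits satisfies $\Delta_{N-m_0}=0$ and

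$$
\Delta_{n+1}=\Phi(\Gamma_n)\Delta_n+\sum_{k=1}^mq_kf^N(s_n^k)\,\Gamma_n^{k-1}(I-\mathrm i\lambda_n\Omega)e_j .
$$

Since $\Gamma_ne_j=e_j+O(\lambda)$, (4.2) gives

$$
\Delta_{N+m_0+1}=\beta\big(e_j+O(\lambda)\big)\quad\text{with }\beta\ge cN^{-3},
$$

and there is no forcing afterwards.

Write $(\xi_n,\zeta_n)=W(\lambda,t_n)^{-1}\Delta_n$, where $\xi_n$ is the coordinate belonging to $\mu_+$. Because $e_j=\cos\chi\,v_+-\sin\chi\,v_-$ and $\chi<\pi/4$, we have $\|\zeta_n\|\le|\xi_n|$ at $n=N+m_0+1$.

On our interval, $t_n\to1$ uniformly and $t_{n+1}-t_n=O(1/N)=o(\lambda^2)$. Lemma 2.5 and (4.3) now give $|\xi_{n+1}|\ge(1+c\lambda^2)|\xi_n|$ for $N+m_0<n<N+N'$. Hence

$$
\|\Delta_{N+N'}\|\ge cN^{-3}\exp(c\log^2N).
$$

For large $N$ this contradicts $\|\Delta_{N+N'}\|\le1$.

**Step 5.** *For large $N$, the orbit found in Step 4 has $e_0$-coordinate of modulus greater than $\frac13\sin\chi$ at some time $n\ge n_*$.*

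Let $x(z)=(\|z\|-1)_+$. In cycle $n$, the terms $f_l(s_n^k)$ are $O(\lambda_n^2)$ uniformly in $N$. So one application of $G_{\lambda_n}$ changes $x$ to at most

$$
(1+M\lambda_n^2)(1-\eta)x+M\lambda_n^2.
$$

Since $x$ is convex, $x(z_{n+1})\le\Phi(1-\eta/2)\,x(z_n)+M\lambda_n^2$ beyond an index independent of $N$. Thus $x=O(\lambda_n^2)$ at all points of cycle $n$. As $\|Qz-z\|=\eta x(z)$, we obtain, uniformly in $N$,

$$
z_{n+1}=\Phi(\Gamma_n)z_n+O(\lambda_n^2).
$$

For $1\le l<j$ we have $|\Phi(\tau_l)|<1$, so the $e_l$-coordinate of $z_n$ is $O(\lambda_n)$. Hence, during any $O(1/\lambda)$ steps after $n_*$, the projection $\hat z_n$ of $z_n$ onto $V$ obeys

$$
\hat z_{n+1}=(I-\mathrm i\sigma\lambda\Lambda)\hat z_n+o(\lambda).
$$

Write $\hat z_{n_*}=a_+v_++a_-v_-$. Uniformly for $0\le\sigma\lambda k\le2\pi/(\nu_+-\nu_-)$, the $e_0$-coordinate of $z_{n_*+k}$ is then

$$
a_+\sin\chi\;e^{-\mathrm i\sigma\lambda k\nu_+}+a_-\cos\chi\;e^{-\mathrm i\sigma\lambda k\nu_-}+o(1).
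$$

For a suitable $k$ the two phases agree up to $o(1)$. The modulus is then at least

$$
(|a_+|+|a_-|)\sin\chi-o(1)\ge\tfrac12\sin\chi-o(1).
$$

**Step 6.** *Choice of the data.*

Start with $n_0=0$. Suppose that the data with index below $j$ and times $n_1<\dots<n_{j-1}$ have been chosen.

The Lipschitz constants of the mappings $G_{\lambda_n}$ are bounded independently of the data. At the points of the $(j-1)$th orbit, including the intermediate ones, introducing $\varepsilon_j$ changes these mappings by $O(\varepsilon_j)$, whatever $\tau_j$ is. So we can choose $\varepsilon_j$ such that, with $f_j=0$ and any $\tau_j$, the $j$th and $(j-1)$th orbits differ by at most $2^{-j}\sin\chi/12$ up to time $n_{j-1}$.

Next choose $N>n_{j-1}+m_0$ large enough for Steps 4 and 5. These steps determine $\tau_j$, $f_j$ and a time $n_j>n_{j-1}$ at which the $e_0$-coordinate of the $j$th orbit has modulus greater than $\frac13\sin\chi$. By (4.2), $f_j$ has no effect up to time $n_{j-1}$.

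The same continuity estimate shows that, at each fixed time, the $j$th orbit tends to the orbit of the full problem as $j\to\infty$. At every time $n_j$, the $e_0$-coordinate of the full orbit therefore has modulus at least $\frac14\sin\chi$. This orbit is bounded by Lemma 2.2, and it does not converge weakly to $0$. ∎

We can now answer the question of the introduction.

**Corollary 4.3.** *Let $\lambda_n=(n+1)^{-p}$ with $0<p<1/2$, and let $\theta\in(0,1)$.*

(i) *Algorithm 1.1 admits weights that are $\theta$-reliable on every Hilbert space if and only if*

$$
\theta<\frac{m-1}{2m-1}.
$$

*Thus the least number of steps is $\lfloor(1-\theta)/(1-2\theta)\rfloor+1$ when $\theta<1/2$, and no number of steps suffices when $\theta\ge1/2$.*

(ii) *It admits weights that are $\theta$-reliable on every finite-dimensional space if and only if $\theta\le1/2$ and $m\ge2$.*

*Proof.* Since $\mathbb EK^2\le m\,\mathbb EK$, we have $D\le m-\sigma<m$. The weights $(\alpha,0,\dots,0)$ give $D=m\alpha$. So the possible values of $D$ fill exactly the interval $[0,m)$.

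If $m(1-2\theta)>1-\theta$, some weights satisfy case (a) of Theorem 3.1, and they are reliable by Lemma 2.2. Otherwise all weights satisfy $(1-2\theta)D<1-\theta$, and Theorem 4.2 applies. This proves (i). Part (ii) follows in the same way from case (b) of Theorem 3.1 and from Theorem 4.1. ∎

**Remark 4.4.** By Theorem 4.1, no weights are reliable for $p>1/2$. We have not decided whether Theorem 3.1 extends to $p=1/2$, or to weights with $(1-2\theta)D=1-\theta$ in case (a) or $D=1$ in case (b). These boundary cases do not affect Corollary 4.3. We also make no claim about weights that vary with $n$, step sizes that differ between levels, or convergence of the whole sequence when (1.1) has several solutions.
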